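# Online Linear Quadratic Control by Covariance Domination

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Cohen, Hassidim, Koren, Lazic, Mansour and Talwar (2018): gradient descent on steady-state covariances controls a known noisy linear system with $O(\sqrt T)$ regret against adversarial quadratic costs. The original proof shows that the learner's changing policies mix rapidly. We replace that analysis by a one-line induction, which shows that the true covariance never exceeds the planned one by more than a factor close to one. The resulting bound has an explicit constant and holds for every horizon. With a larger step size, the same proof improves the dependence on the system parameters.

## 1 Introduction

In online linear-quadratic (LQ) control, a learner steers a known linear system driven by Gaussian noise and sees each quadratic cost only after acting. Its regret is measured against the best strongly stable linear policy. Cohen et al. (2018, Theorem 5.1) obtained $O(\sqrt T)$ regret by running Online Gradient Descent over the feasible set of a semidefinite program (SDP). Each iterate $\Sigma_t$ is a planned joint covariance of state and control, and the learner plays a policy that has $\Sigma_t$ as its steady state.

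The difficulty is that the policy changes every round, so the true covariance $\widehat\Sigma_t$ differs from $\Sigma_t$. The original proof bounds this difference in norm. It shows that feasible points give stable policies (their Theorem 4.2), that these policies are strongly stable (Lemma 4.3), that slowly moving points give *sequentially* strongly stable policies (Lemma 4.4), and that such sequences mix (Lemma 3.5). It then converts mixing into a bound on cost (Lemma 5.3).

In this paper we remove all five steps. The costs are positive semidefinite, so an upper bound on $\widehat\Sigma_t$ in the semidefinite order is enough, and we prove

$$(1-\varepsilon)\,\widehat\Sigma_t\preceq\Sigma_t\qquad\text{with }\varepsilon=O(1/\sqrt T).$$

Multiplying the true covariance by $1-\varepsilon$ also multiplies the fresh noise covariance $W$ by $1-\varepsilon$. This leaves a slack of $\varepsilon W$ in each round, which covers one gradient step. No stability property of the learner's policies is used, and no bound on their gains.

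The rest of the proof consists of a geometric series for the benchmark and the usual telescoping sum for gradient descent. Both are included. We recover the bound $O(\kappa^{10}\lambda^5\gamma^{-5/2}\sigma^{-3}C\sqrt T)$ with the original parameter choices, and obtain $O(\kappa^{6}\lambda^3\gamma^{-3/2}\sigma^{-1}C\sqrt T)$ with a larger step. We do not treat the second, oracle-based algorithm of Cohen et al.

### 1.1 Related Work

The SDP, the algorithm and the three-term regret decomposition are due to Cohen et al. (2018), who follow the approach of Even-Dar et al. (2009) to Markov decision processes. Our Lemma 4.1 condenses their treatment of the benchmark. The gradient descent calculation is that of Zinkevich (2003).

The closest precedent for our induction is Lemma 6.5 of Cohen et al., from the analysis of their oracle-based algorithm. It shows that a *fixed* policy, started after a reset, stays below its steady-state covariance. This is essentially the case $\varepsilon=0$ of our Lemma 4.2. The principle that slack in a Lyapunov equation can absorb slow variation is classical (Desoer, 1970). Our contribution is the rescaled invariant, which extends the induction to moving policies and bounds their cost directly. We do not know of an earlier analysis of this algorithm along these lines.

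Later work on the SDP approach has continued to rely on sequential strong stability, for instance in distributed control (Chang and Shahrampour, 2020) and constrained adaptive control (Hutchinson et al., 2026). Lemma 1 of the latter paper is also a one-sided covariance bound, in a harder setting. Its error is an additive multiple of the identity, and it is derived through sequential strong stability.

Other controllers achieve $\sqrt T$-type regret for convex costs and bounded adversarial disturbances, by learning disturbance feedback (Agarwal et al., 2019) or by tracking counterfactual trajectories (Xu, 2026). Those results concern different algorithms and assumptions.

## 2 Background

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $Y\bullet Z=\operatorname{Tr}(Y^\top Z)$. By the covariance of a random vector $z$ we mean $\mathbb E[zz^\top]$.

### 2.1 Linear Quadratic Control

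The state $x_t\in\mathbb R^d$ and the control $u_t\in\mathbb R^k$ obey

$$x_{t+1}=Ax_t+Bu_t+w_t,$$

where the $w_t\sim\mathcal N(0,W)$ are independent. The matrices $A,B,W$ are known, and we abbreviate $F=(A\;\;B)$. We assume that

$$W\succeq\sigma^2I,\qquad \operatorname{Tr}(W)\le\lambda^2$$

for some $\sigma,\lambda>0$. The system is at rest at time $0$, so $x_1=w_0$. The proof needs only that $x_1$ is independent of later randomness and has covariance at most $W$, so it also covers the convention $x_1=0$.

### 2.2 Problem Setting

An adversary fixes in advance matrices $Q_t,R_t\succeq0$, each of trace at most $C$. In round $t$ the learner sees $x_t$, chooses $u_t$, and then sees $Q_t$ and $R_t$. The cost of an algorithm $\mathcal A$ is

$$J_T(\mathcal A)=\mathbb E\sum_{t=1}^T\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big).$$

Its regret against $K$ is $J_T(\mathcal A)-J_T(K)$, where $J_T(K)$ is the cost of playing $u_t=Kx_t$ throughout. The matrices $L_t=\operatorname{diag}(Q_t,R_t)$ satisfy

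$$0\preceq L_t\preceq CI,\qquad \|L_t\|_F^2\le2C^2. \tag{1}$$

In particular, $0\le L_t\bullet Z\le C\operatorname{Tr}(Z)$ whenever $Z\succeq0$.

## 3 Strong Stability

We need strong stability only to describe the benchmark.

**Definition 3.1** (Cohen et al., 2018). Let $0<\gamma\le1$. A matrix $K$ is *$(\kappa,\gamma)$-strongly stable* if $\|K\|\le\kappa$ and one can write $A+BK=H\Lambda H^{-1}$ with $\|\Lambda\|\le1-\gamma$ and $\|H\|\|H^{-1}\|\le\kappa$.

If such a $K$ exists, then $\kappa\ge1$ and

$$\|(A+BK)^s\|=\|H\Lambda^sH^{-1}\|\le\kappa(1-\gamma)^s. \tag{2}$$

We assume that one exists, since otherwise there is no benchmark. Throughout, we set

$$\nu=\frac{2\kappa^4\lambda^2}{\gamma},\qquad r=\frac{\nu}{\sigma^2}.$$

Since $\lambda\ge\sigma$, we have $r\ge2/\gamma\ge2$.

## 4 SDP Relaxation and Domination

### 4.1 The relaxation

Split symmetric $(d+k)\times(d+k)$ matrices into blocks indexed by $x$ and $u$. The feasible set of the SDP is the compact convex set

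$$\mathcal S=\big\{\Sigma\succeq0\;:\;\operatorname{Tr}(\Sigma)\le\nu,\;\;\Sigma_{xx}=F\Sigma F^\top+W\big\}.$$

Every benchmark policy is represented by a point of $\mathcal S$.

**Lemma 4.1.** If $K$ is $(\kappa,\gamma)$-strongly stable, there is $\Sigma^\star\in\mathcal S$ such that the expected cost of $K$ in each round $t$ is at least $L_t\bullet\Sigma^\star-C\nu(1-\gamma)^{t-1}$.

*Proof.* Put $M=A+BK$, $G_s=\binom IK M^s$ and $D_s=G_sWG_s^\top\succeq0$. By (2),

$$\operatorname{Tr}(D_s)\le(1+\kappa^2)\,\kappa^2(1-\gamma)^{2s}\lambda^2\le\nu\gamma(1-\gamma)^s.$$

Hence $\Sigma^\star=\sum_{s\ge0}D_s$ converges and has trace at most $\nu$. Since $FG_s=M^{s+1}$, both $F\Sigma^\star F^\top+W$ and $\Sigma^\star_{xx}$ equal $\sum_{s\ge0}M^sW(M^s)^\top$. Thus $\Sigma^\star\in\mathcal S$.

Under $K$ we have $\binom{x_t}{u_t}=G_{t-1}x_1+\sum_{s=0}^{t-2}G_sw_{t-1-s}$. By independence, its covariance is at least $\Sigma^\star-\sum_{s\ge t-1}D_s$. The subtracted tail has trace at most $\nu(1-\gamma)^{t-1}$, and the claim follows from (1). ∎

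### 4.2 Extracting a policy

Let $\Sigma\in\mathcal S$ and $X=\Sigma_{xx}$, so that $X\succeq W\succ0$. The *policy of $\Sigma$* draws $u\sim\mathcal N(Kx,V)$ in state $x$, where

$$K=\Sigma_{ux}X^{-1},\qquad V=\Sigma_{uu}-KXK^\top.$$

Here $V\succeq0$ because it is a Schur complement of $\Sigma$.

Apply this policy to a random state with covariance $\widehat X$, and let $\widehat\Sigma$ be the covariance of $(x,u)$. The definitions give

$$\Sigma=\binom IK X\binom IK^{\!\top}+\begin{pmatrix}0&0\\0&V\end{pmatrix},\qquad \widehat\Sigma=\binom IK \widehat X\binom IK^{\!\top}+\begin{pmatrix}0&0\\0&V\end{pmatrix}.$$

Comparing term by term, we obtain, for every $0\le c\le1$,

$$c\,\widehat X\preceq X\quad\Longrightarrow\quad c\,\widehat\Sigma\preceq\Sigma. \tag{3}$$

### 4.3 Domination by feasible solutions

The next lemma takes the place of the mixing analysis.

**Lemma 4.2** (Domination). Let $0\le\varepsilon\le1$, and let $\Sigma_1,\Sigma_2,\ldots\in\mathcal S$ be a deterministic sequence with $\|\Sigma_{t+1}-\Sigma_t\|\le\varepsilon\sigma^2$ for all $t$. Play the policy of $\Sigma_t$ in round $t$, and let $\widehat\Sigma_t$ be the covariance of $(x_t,u_t)$. Then $(1-\varepsilon)\widehat\Sigma_t\preceq\Sigma_t$ for all $t$.

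*Proof.* Let $X_t$ and $\widehat X_t$ be the $xx$ blocks of $\Sigma_t$ and $\widehat\Sigma_t$. The hypothesis gives $X_t-X_{t+1}\preceq\varepsilon\sigma^2I\preceq\varepsilon W$.

We argue by induction. By (3), in each round it suffices to check that $(1-\varepsilon)\widehat X_t\preceq X_t$. For $t=1$ this holds because $\widehat X_1\preceq W\preceq X_1$. If the lemma holds in round $t$, then the dynamics and the feasibility of $\Sigma_t$ give

$$(1-\varepsilon)\widehat X_{t+1}=(1-\varepsilon)\big(F\widehat\Sigma_tF^\top+W\big)\preceq F\Sigma_tF^\top+(1-\varepsilon)W=X_t-\varepsilon W\preceq X_{t+1}.\qquad∎$$

## 5 Online LQ Control

> **Algorithm 1** (Cohen et al., 2018). Fix a step size $\eta>0$ and any $\Sigma_1\in\mathcal S$. For $t=1,2,\ldots$:
>
> 1. Observe $x_t$ and draw $u_t$ from the policy of $\Sigma_t$.
> 2. Observe $L_t$ and set $\Sigma_{t+1}=\Pi_{\mathcal S}[\Sigma_t-\eta L_t]$, where $\Pi_{\mathcal S}$ is the projection onto $\mathcal S$ in Frobenius norm.

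The original pseudocode sets $\Sigma_1=I$, while the original proof treats $\Sigma_1$ as a point of $\mathcal S$, which $I$ need not be. We follow the proof. Appendix A covers $\Sigma_1=I$ as well: that start adds a term independent of $T$, and some such term is unavoidable.

**Theorem 5.1.** Let $W\succeq\sigma^2I$ and $\operatorname{Tr}(W)\le\lambda^2$. Let $\mathcal A$ be Algorithm 1 with $\nu=2\kappa^4\lambda^2/\gamma$ and $\eta=\sigma^3/(2C\sqrt{\nu T})$. For every $T\ge1$ and every $(\kappa,\gamma)$-strongly stable $K^\star$,

$$J_T(\mathcal A)-J_T(K^\star)\le17\,\frac{\kappa^{10}\lambda^5}{\gamma^{5/2}\sigma^3}\,C\sqrt T.$$

This is Theorem 5.1 of Cohen et al., with an explicit constant and without their condition $T\ge8\kappa^4\lambda^2/(\gamma\sigma^2)$.

*Proof.* Consider first any step size for which $\varepsilon:=\sqrt2\,C\eta/\sigma^2\le1/2$. Take $\Sigma^\star$ from Lemma 4.1 applied to $K^\star$, and write the regret as

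$$\sum_{t=1}^TL_t\bullet(\widehat\Sigma_t-\Sigma_t)\;+\;\sum_{t=1}^TL_t\bullet(\Sigma_t-\Sigma^\star)\;+\;\Big(\sum_{t=1}^TL_t\bullet\Sigma^\star-J_T(K^\star)\Big). \tag{4}$$

*First term.* The iterates depend only on the cost matrices, so they are deterministic. Projection onto a closed convex set is nonexpansive, so $\|\Sigma_{t+1}-\Sigma_t\|_F\le\eta\|L_t\|_F\le\varepsilon\sigma^2$. Lemma 4.2 and the inequality $1/(1-\varepsilon)\le1+2\varepsilon$ give $\widehat\Sigma_t-\Sigma_t\preceq2\varepsilon\Sigma_t$. By (1), the first term is at most $2\varepsilon C\nu T=2\sqrt2\,r\eta C^2T$.

*Second term.* Nonexpansiveness also gives

$$\|\Sigma_{t+1}-\Sigma^\star\|_F^2\le\|\Sigma_t-\Sigma^\star\|_F^2-2\eta\,L_t\bullet(\Sigma_t-\Sigma^\star)+2\eta^2C^2.$$

Points of $\mathcal S$ have Frobenius norm at most $\nu$ and nonnegative inner products, so $\|\Sigma_1-\Sigma^\star\|_F^2\le2\nu^2$. Summing over $t$ bounds the second term by $\nu^2/\eta+\eta C^2T$.

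*Third term.* By Lemma 4.1, it is at most $C\nu\sum_{t\ge1}(1-\gamma)^{t-1}=C\nu/\gamma$.

Since $1+2\sqrt2\,r\le4r$, the three bounds add up to

$$J_T(\mathcal A)-J_T(K^\star)\le\frac{\nu^2}{\eta}+4r\eta C^2T+\frac{C\nu}{\gamma}. \tag{5}$$

The stated step size is $\eta=\sigma^2/(2C\sqrt{rT})$, for which $\varepsilon=1/\sqrt{2rT}\le1/2$. Using $1/\gamma\le r/2$ and $r\ge2$, we bound the right side of (5) by

$$C\nu r^{3/2}\sqrt T\,\Big(2+\frac2{r^2}+\frac1{2\sqrt{rT}}\Big)\le\frac{3\nu^{5/2}}{\sigma^3}\,C\sqrt T.$$

Substituting $\nu$ and noting that $3\cdot2^{5/2}<17$ completes the proof. ∎

The original step size does not balance the first two terms of (5). Balancing them saves a factor of order $r$.

**Corollary 5.2.** Suppose that $T\ge4\kappa^4\lambda^2/(\gamma\sigma^2)$, and use $\eta=\sigma\sqrt\nu/(2C\sqrt T)$ instead. Then

$$J_T(\mathcal A)-J_T(K^\star)\le13\,\frac{\kappa^6\lambda^3}{\gamma^{3/2}\sigma}\,C\sqrt T.$$

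*Proof.* The hypothesis says that $T\ge2r$, so $\varepsilon=\sqrt{r/(2T)}\le1/2$ and (5) applies. Its first two terms each equal $2C\nu\sqrt{rT}$. The third is at most $C\nu r/2\le\frac12C\nu\sqrt{rT}$. The total is at most $\frac92C\nu^{3/2}\sqrt T/\sigma$, and $\frac92\cdot2^{3/2}<13$. ∎

## A On the Initialization

This appendix is not used above. It treats the start $\Sigma_1=I$, whose policy draws $u_1\sim\mathcal N(0,I)$ regardless of the state.

With this start, no bound in terms of $\kappa,\gamma,\lambda,\sigma,C,T$ alone can hold. Take $d=k=1$, $A=0$ and $W=Q_t=R_t=1$. The policy $K^\star=0$ is $(1,\frac12)$-strongly stable for every $B$, and it pays $1$ per round in expectation. The learner pays at least $1$ in every round and at least $1+B^2$ in round $2$. For $T\ge2$ its regret is therefore at least $B^2$, which can be arbitrarily large.

The extra cost does not grow with $T$, however.

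**Lemma A.1.** If Algorithm 1 starts from $\Sigma_1=I$, then (5), Theorem 5.1 and Corollary 5.2 hold after adding

$$C+4Cr^2\,\|AWA^\top+BB^\top+W\|$$

to their right sides.

*Proof.* The learner and the benchmark share $x_1$, so round $1$ contributes at most $\operatorname{Tr}(R_1)\le C$ to the regret. For $t\ge2$ we have $\Sigma_t\in\mathcal S$ and $X_t-X_{t+1}\preceq\varepsilon W$, where $\varepsilon\le1/2$ as before. Apply the decomposition (4) to rounds $2,\ldots,T$. The bounds on its second and third terms are unchanged.

For the first term, put

$$b=\frac{\|AWA^\top+BB^\top+W\|}{\sigma^2},\qquad b_t=b\Big(1-\frac1{2r}\Big)^{t-2}.$$

We claim that $(1-\varepsilon)\widehat\Sigma_t\preceq(1+b_t)\Sigma_t$ for all $t\ge2$. By (3) with $c=(1-\varepsilon)/(1+b_t)$, it again suffices to check the $xx$ blocks. For $t=2$ we have $\widehat X_2\preceq AWA^\top+BB^\top+W\preceq bX_2$. If the claim holds in round $t$, then

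$$\begin{aligned}
(1-\varepsilon)\widehat X_{t+1}&\preceq(1+b_t)(X_t-W)+(1-\varepsilon)W\\
&\preceq(1+b_t)X_{t+1}-b_t(1-\varepsilon)W\\
&\preceq(1+b_{t+1})X_{t+1}.
\end{aligned}$$

The last step uses $1-\varepsilon\ge1/2$ and $X_{t+1}\preceq\nu I\preceq rW$.

It follows that $\widehat\Sigma_t-\Sigma_t\preceq(2\varepsilon+2b_t)\Sigma_t$. The bound on the first term therefore increases by at most

$$2C\nu\sum_{t\ge2}b_t=4C\nu rb=4Cr^2\,\|AWA^\top+BB^\top+W\|.\qquad∎$$
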